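# A Short Proof of the Gaussian Approximation for Learning with $\alpha$-Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Seddik, Couillet and Tamaazousti (2020) state that the test score of a ridge classifier trained with $\alpha$-Dropout is asymptotically Gaussian, with explicit mean and variance. We give a short proof under the same hypotheses. The classifier is one column of a single resolvent, and a single telescoping sum gives the deterministic equivalent of that resolvent. No random matrix theorem is assumed. The constants printed in the original statement contain errors, which we exhibit and correct.

## 1. Introduction

In $\alpha$-Dropout, randomly chosen features are overwritten by a constant $\alpha$ during training. Seddik, Couillet and Tamaazousti (2020), hereafter SCT, study its effect on a network whose output layer is fitted by ridge regression. Their main result, Theorem 3.3, is a Gaussian approximation of the decision function, from which the test error follows.

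Their argument imports a deterministic equivalent of the resolvent $Q$ (Hachem et al., 2007) and uses, without proof, a second one for $\mathbb E[QAQ]$. It then expands two moments of the score by removing one and two samples, and appeals to a central limit theorem. The later analysis of the unmasked classifier by El Firdoussi & Seddik (2024) also starts from an imported equivalent. Recent proofs of such equivalents, in greater generality than is needed here, combine leave-one-out estimates with the stability of a fixed-point equation (Louart, 2026) or with a preliminary study of the Stieltjes transform (Stark & Dörnemann, 2026).

This article proves the theorem from the Sherman–Morrison formula and two classical moment inequalities, through two simplifications.

1. **The label is treated as one more feature.** The classifier is then a normalized column of a resolvent $R$, and the mean and variance of the score are read off $R$ and $R^2$. This removes the moment expansions and the equivalent of $QAQ$.
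2. **The samples replace their rescaled second moments one at a time.** Each replacement changes the resolvent by a martingale increment, plus a term controlled by the error accumulated so far. One Gronwall inequality therefore handles bias, fluctuations and the trace together.

The ingredients have precedents. Reading regression coefficients from an inverse covariance matrix is classical, and adding samples one at a time goes back to Marchenko & Pastur (1967). The closest earlier argument is the martingale interpolation of Cheng & Montanari (2024), which treats centered i.i.d. samples in a dimension-free regime and chooses its coefficient adaptively. Here the coefficient stays fixed, and the samples are neither centered nor identically distributed. Conditioning on the training set and differentiating in the ridge parameter are standard; see Dobriban & Wager (2018).

*Notation:* $\odot$ is the entrywise product and $\mu^{\odot2}=\mu\odot\mu$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$. The constant $K$ may change from line to line but does not depend on $n$. Finally, $M\leftrightarrow\bar M$ means that $u^\top(M-\bar M)v\to0$ almost surely for all bounded deterministic sequences $u,v$.

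## 2. Model and Problem Statement

We use the model of SCT, equations (3)–(6). Fix $\varepsilon\in(0,1]$, $\alpha\in\mathbb R$ and $\gamma>0$. The class $\mathcal C_a$, $a\in\{1,2\}$, has mean $(-1)^a\mu\in\mathbb R^p$ and contributes $n_a$ samples, with labels $y_i=(-1)^a$. Put $n=n_1+n_2$.

Let $Z=[z_1,\dots,z_n]$ and $B=[b_1,\dots,b_n]$ be independent $p\times n$ matrices with i.i.d. $\mathcal N(0,1)$ and $\mathrm{Ber}(\varepsilon)$ entries, respectively. The standardized training features are

$$
X=\frac1s\Big(B\odot(Z+\mu y^\top)+\alpha B\Big)P,\qquad P=I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top,\qquad s=\sqrt{\varepsilon+\alpha^2\varepsilon(1-\varepsilon)}. \tag{1}
$$

(Centering SCT's equation (2) gives (1) with $-\alpha$ in place of $\alpha$. As $\alpha$ is arbitrary, both conventions are covered.) The ridge classifier and its decision function are

$$
w=\frac1nQXy,\qquad Q=\Big(\frac1nXX^\top+\gamma I\Big)^{-1},\qquad g(x)=x^\top w .
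$$

No mask is applied at test time, so a test point of class $\mathcal C_a$ is $x\sim\mathcal N((-1)^a\mu,I_p)$, independent of $X$. Consequently,

$$
g(x)\mid X\ \sim\ \mathcal N\big((-1)^a\mu^\top w,\ \|w\|^2\big) \tag{2}
$$

exactly. The problem is to approximate the two numbers $\mu^\top w$ and $\|w\|^2$.

## 3. Main Results

We first state the deterministic equivalent and then its consequences for the classifier. All proofs are in Appendix A.

### 3.1. Deterministic Equivalent

**Assumption 3.1** (Growth rate). *As $n\to\infty$, the ratio $c=p/n$ has a limit in $(0,\infty)$, each $n_a/n$ has a limit in $(0,1)$, and $\|\mu\|=O(1)$.*

This is SCT's assumption without its condition on the input dimension, which does not enter (1). Set

$$
\bar y=\frac{n_2-n_1}{n},\qquad \rho=1-\bar y^2,\qquad \kappa=\sqrt{\frac{\varepsilon}{1+\alpha^2(1-\varepsilon)}},\qquad \beta=\frac{1-\varepsilon}{1+\alpha^2(1-\varepsilon)},
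$$

$$
C=I_p+\rho\kappa^2\mu\mu^\top+\beta\operatorname{Diag}\big(\mu^{\odot2}+2\alpha\bar y\mu\big).
$$

The joint sample covariance of labels and features, and its population counterpart, are

$$
S=\begin{pmatrix}\rho&\frac1ny^\top X^\top\\ \frac1nXy&\frac1nXX^\top\end{pmatrix},\qquad
\bar S=\begin{pmatrix}\rho&\rho\kappa\mu^\top\\ \rho\kappa\mu&C\end{pmatrix}.
$$

Let $t=t(\gamma)=\frac12\big(1-c-\gamma+\sqrt{(1-c-\gamma)^2+4\gamma}\big)$. This number lies in $(0,1)$ and satisfies

$$
\frac1t=1+\frac{c}{t+\gamma},\qquad t'\equiv\frac{dt}{d\gamma}=\frac{t(1-t)}{t^2+\gamma}. \tag{3}
$$

Under Assumption 3.1, the numbers $t$, $t'$ and $\rho$ have positive limits.

**Proposition 3.2.** *Let $R=(S+\gamma I)^{-1}$ and $\bar R=(t\bar S+\gamma I)^{-1}$. Under Assumption 3.1,*

$$
R\leftrightarrow\bar R,\qquad R^2\leftrightarrow\bar R\,(I+t'\bar S)\,\bar R .
$$

### 3.2. Generalization Performance of $\alpha$-Dropout

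Define $\bar Q=(tC+\gamma I)^{-1}$ and $\bar w=t\rho\kappa\,\bar Q\mu$.

**Theorem 3.3** (Gaussian approximation of $g(x)$). *Under Assumption 3.1, for a test point $x\in\mathcal C_a$,*

$$
\nu^{-1/2}\big(g(x)-m_a\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1),
$$

*where*

$$
m_a=(-1)^a\mu^\top\bar w,\qquad \nu=\|\bar w\|^2+t'\big(\rho-2\rho\kappa\,\mu^\top\bar w+\bar w^\top C\bar w\big). \tag{4}
$$

*The convergence also holds conditionally on $X$, almost surely.*

The variance is thus that of the deterministic classifier $\bar w$, plus $t'$ times its mean squared error on masked data.

**Corollary 3.4** (Test error). *Let $\Phi$ be the standard normal distribution function. In the setting of Theorem 3.3, almost surely,*

$$
\mathbb P\big((-1)^ag(x)<0\mid X\big)-\Phi\big(-|m_a|/\sqrt\nu\big)\to0 .
$$

## 4. Comparison with the Printed Formulas

This section is not used in the proofs. It matches (4) with SCT's constants and shows that the corrections are necessary.

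Suppose first that $n_1=n_2$. Then $\bar Q$ is the matrix of SCT's Proposition 3.2, with $q(\gamma)=1/(t+\gamma)$. Their theorem gives the mean and variance as

$$
m_a^\circ=(-1)^a\kappa\frac{\mu^\top\bar Q\mu}{1+\delta},\qquad
\nu^\circ=\frac{\eta+\kappa^2\Big[\mu^\top\Delta\mu-\mu^\top\bar Q\mu-\frac{2\eta}{1+\delta}\,\mu^\top\bar Q\mu\Big]}{(1+\delta)^2}. \tag{5}
$$

Here $C_1=I+\mu\mu^\top$, $C_\varepsilon=C+\beta\big(2\alpha\operatorname{Diag}(\mu)-\frac{\alpha^2}{p}\mathbf 1_p\mathbf 1_p^\top\big)$, and

$$
\delta=\frac1n\operatorname{Tr}(C_\varepsilon\bar Q),\qquad
\eta=\frac{(1+\delta)\frac1n\operatorname{Tr}(C_\varepsilon\bar QC_1\bar Q)}{(1+\delta)^2-\frac1n\operatorname{Tr}(C_\varepsilon\bar QC_\varepsilon\bar Q)},\qquad
\Delta=\bar Q\Big(C_1+\frac{\eta}{1+\delta}C_\varepsilon\Big)\bar Q .
$$

The matrices $C_1$, $C_\varepsilon$ and $(t+\gamma)\bar Q$ are within bounded Frobenius distance of $I$. By (3), it follows that $1+\delta=1/t+o(1)$ and $\eta=t'/t+o(1)$. Hence $m_a=m_a^\circ+o(1)$, and (4) reads

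$$
\nu=\frac{(1+\delta)\eta+\kappa^2\Big[\mu^\top\Delta_C\,\mu-(\mu^\top\bar Q\mu)^2-2\eta\,\mu^\top\bar Q\mu\Big]}{(1+\delta)^2}+o(1),
$$

where $\Delta_C$ is $\Delta$ with $C$ in place of $C_\varepsilon$. There are three corrections in the balanced case and a fourth in general.

1. **A square is missing** on the term $-\mu^\top\bar Q\mu$. For $\varepsilon=1$ and $\|\mu\|=1$, (5) gives $\nu^\circ=-1/\gamma+O(\gamma^{-2})$ uniformly in $n$. This is negative for large $\gamma$, so the printed statement cannot hold literally.
2. **A factor $1+\delta$ is missing** on the two occurrences of $\eta$ displayed in (5). For $\mu=0$, $\varepsilon=c=1$ and $\gamma=\frac12$, one finds $\nu^\circ=\frac16$ and $\nu=\frac13$. As an independent check, rotational invariance gives $\mathbb E\|w\|^2=\frac1{n-1}\mathbb E\operatorname{Tr}(Q-\gamma Q^2)$, which tends to $\frac13$ by the Marchenko–Pastur law.
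3. **$C_\varepsilon$ must be replaced by $C$.** The term $2\alpha\operatorname{Diag}(\mu)$ carries the sign of the label, as (6) below shows. The term in $\mathbf 1_p\mathbf 1_p^\top$ comes from centering across features in SCT's appendix, whereas the model centers across samples.
4. **Unbalanced classes require $\rho$ and $\bar y$,** which are absent from the printed formulas. Already for $\varepsilon=1$, the mean is $m_2=t\rho\|\mu\|^2/(t+\gamma+t\rho\|\mu\|^2)$.

## 5. Conclusion and Discussion

We have proved the Gaussian approximation and the almost sure test error, with corrected constants, for all parameters allowed by SCT. This includes unbalanced classes and sparse $\mu$. The mask enters only through the means and variances (6), which is why it needs no special treatment. SCT's separate statement on the training error (their Theorem 3.5) is not considered here.

## A. Proofs

**Lemma A.1** (Classical tools). *The constants $K$ in this lemma are absolute.*

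(i) *(Sherman–Morrison.) If $M$ and $M+\lambda vv^\top$ are invertible, then*

$$
(M+\lambda vv^\top)^{-1}=M^{-1}-\frac{\lambda M^{-1}vv^\top M^{-1}}{1+\lambda v^\top M^{-1}v}.
$$

(ii) *(Whittle, 1960, Theorem 2.) If $\xi$ has independent centered coordinates with $\|\xi_j\|_{16}\le L$, then for deterministic $v$ and $G$,*

$$
\|v^\top\xi\|_8\le KL\|v\|,\qquad \|\xi^\top G\xi-\mathbb E\,\xi^\top G\xi\|_8\le KL^2\|G\|_F .
$$

(iii) *(Burkholder, 1973, with Minkowski's inequality.) Martingale differences $D_k$ satisfy $\|\sum_kD_k\|_4\le K(\sum_k\|D_k\|_4^2)^{1/2}$.*

### A.1. Statistics of the Samples

Define the independent vectors

$$
\hat x_i=\frac{b_i\odot(z_i+y_i\mu+\alpha\mathbf 1_p)-\varepsilon(\bar y\mu+\alpha\mathbf 1_p)}{s},\qquad
a_i=\begin{pmatrix}1\\ y_i-\bar y\\ \hat x_i\end{pmatrix}\in\mathbb R^{p+2}.
$$

Centering removes a common shift, so $X=[\hat x_1,\dots,\hat x_n]P$. Thus $S$ is the centered sample covariance of the last $p+1$ coordinates of the $a_i$. Equivalently, $S$ is the Schur complement of the top-left entry of $\frac1n\sum_ia_ia_i^\top$.

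The coordinates of $\hat x_i$ are independent, have uniformly bounded sixteenth moments, and satisfy

$$
\mathbb E\hat x_{ij}=\kappa(y_i-\bar y)\mu_j,\qquad
\operatorname{Var}\hat x_{ij}=\frac{\varepsilon+\varepsilon(1-\varepsilon)(y_i\mu_j+\alpha)^2}{s^2}=1+\beta(\mu_j^2+2\alpha y_i\mu_j). \tag{6}
$$

Put $\Sigma_i=\mathbb E\,a_ia_i^\top$. Since $\sum_i(y_i-\bar y)=0$ and $\|\mu\|=O(1)$, equation (6) gives

$$
\frac1n\sum_i\Sigma_i=\begin{pmatrix}1&0\\0&\bar S\end{pmatrix},\qquad \|\mathbb Ea_i\|\le K,\qquad \|\Sigma_i-I\|_F\le K. \tag{7}
$$

For a deterministic symmetric $G$ and $\xi=a_i-\mathbb Ea_i$, we have

$$
a_i^\top Ga_i-\operatorname{Tr}G=(\xi^\top G\xi-\mathbb E\,\xi^\top G\xi)+2(\mathbb Ea_i)^\top G\xi+\operatorname{Tr}\big(G(\Sigma_i-I)\big).
$$

Lemma A.1(ii) and (7) therefore yield

$$
\|a_i^\top Ga_i-\operatorname{Tr}G\|_8\le K\|G\|_F. \tag{8}
$$

### A.2. Proof of Proposition 3.2

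**Replacing the samples.** For $0\le k\le n$, let

$$
H_k=\Big(\gamma I+\frac1n\sum_{i\le k}a_ia_i^\top+\frac tn\sum_{i>k}\Sigma_i\Big)^{-1},\qquad
d_k=\sup_{\|u\|=1}\big\|u^\top(H_k-H_0)u\big\|_4,
$$

where the supremum is over deterministic $u$. We show that $d_n=O(n^{-1/2})$.

For $k\ge1$, define $G_k$ like $H_k$ but with the term of index $k$ omitted. It depends only on $a_1,\dots,a_{k-1}$. All these matrices are positive definite with norm at most $1/\gamma$. Lemma A.1(i) and the resolvent identity give

$$
H_k=G_k-\frac{t_k}{n}G_ka_ka_k^\top G_k,\qquad t_k=\frac1{1+\frac1na_k^\top G_ka_k},
$$

$$
H_{k-1}=G_k-\frac tnG_k\Sigma_kH_{k-1}=G_k-\frac tnG_k\Sigma_kG_k+O(n^{-2}),
$$

where the remainder is bounded deterministically in operator norm. Fix a unit vector $u$, put $\zeta_k=(u^\top G_ka_k)^2$, and let $\mathbb E_k$ integrate over $a_k$ alone. Subtracting the two identities,

$$
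u^\top(H_k-H_{k-1})u=\frac tn(\mathbb E_k\zeta_k-\zeta_k)+\frac1n(t-t_k)\zeta_k+O(n^{-2}). \tag{9}
$$

By (8) with $G=G_kuu^\top G_k$, we have $\mathbb E_k\zeta_k^8\le K$. The first terms on the right of (9) are thus martingale differences of $L^4$ norm at most $K/n$. By Lemma A.1(iii), each of their partial sums has $L^4$ norm at most $Kn^{-1/2}$.

For the second term, (3) and $t,t_k\in(0,1]$ give

$$
|t-t_k|\le\Big|\frac1{t_k}-\frac1t\Big|=\Big|\frac1na_k^\top G_ka_k-\frac c{t+\gamma}\Big|.
$$

By (7), the matrix $H_0-\frac1{t+\gamma}I=\frac t{t+\gamma}H_0\big(I-\frac1n\sum_i\Sigma_i\big)$ has bounded Frobenius norm. Hence $\frac c{t+\gamma}=\frac1n\operatorname{Tr}H_0+O(n^{-1/2})$. Combining this with $\|G_k-H_{k-1}\|\le K/n$ and with (8) for $G=G_k$, we obtain

$$
\big(\mathbb E_k|t-t_k|^8\big)^{1/8}\le\frac K{\sqrt n}+\Big|\frac1n\operatorname{Tr}(H_{k-1}-H_0)\Big|.
$$

The trace is a sum of $p+2$ quadratic forms in unit vectors, so the last term has $L^4$ norm at most $Kd_{k-1}$. Applying Cauchy–Schwarz under $\mathbb E_k$ and then integrating over $a_1,\dots,a_{k-1}$ gives

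$$
\|(t-t_k)\zeta_k\|_4\le K\big(n^{-1/2}+d_{k-1}\big).
$$

Now sum (9) and take the supremum over $u$:

$$
d_k\le\frac K{\sqrt n}+\frac Kn\sum_{j<k}d_j .
$$

By induction, $d_k\le Kn^{-1/2}(1+K/n)^k\le Ke^Kn^{-1/2}$. In particular, $d_n^4$ is summable in $n$. Markov's inequality, Borel–Cantelli and polarization give

$$
H_n\leftrightarrow H_0=\begin{pmatrix}(t+\gamma)^{-1}&0\\0&\bar R\end{pmatrix}. \tag{10}
$$

**Centering.** Let $f$ be the first basis vector of $\mathbb R^{p+2}$. The matrix $H_n^{-1}-\gamma ff^\top$ has top-left entry $1$, with Schur complement $S+\gamma I$. It is therefore invertible, and $R$ is the lower-right block of its inverse

$$
H_n+\frac{\gamma H_nff^\top H_n}{1-\gamma f^\top H_nf}.
$$

By (10), almost surely, the denominator is $\frac t{t+\gamma}+o(1)$, and $u^\top H_nf\to0$ for any given bounded $u\perp f$. Hence $R\leftrightarrow\bar R$.

**Squaring.** The equivalence just proved holds for every $\gamma>0$. For $0<h\le1$, Taylor's formula gives

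$$
\frac{R(\gamma)-R(\gamma+h)}h=R^2+O(h),\qquad
\frac{\bar R(\gamma)-\bar R(\gamma+h)}h=\bar R(I+t'\bar S)\bar R+O(h).
$$

The operator-norm bounds on the remainders are deterministic and uniform in $n$, because $R$, $\bar R$, $\bar S$, $t'$ and $t''$ are uniformly bounded on $[\gamma,\gamma+1]$. The two left-hand sides are equivalent for each fixed $h$. Letting $n\to\infty$, and then $h\to0$ along a sequence, proves the second claim. $\square$

### A.3. Proof of Theorem 3.3 and Corollary 3.4

Let $e$ be the first basis vector of $\mathbb R^{p+1}$, and put $\theta=\binom1{-w}$ and $\bar\theta=\binom1{-\bar w}$. The definitions of $w$ and $\bar w$ say precisely that $(S+\gamma I)\theta$ and $(t\bar S+\gamma I)\bar\theta$ are multiples of $e$. Therefore

$$
\theta=\frac{Re}{e^\top Re},\qquad \bar\theta=\frac{\bar Re}{e^\top\bar Re}.
$$

Since $e^\top\bar Re\ge(\|\bar S\|+\gamma)^{-1}\ge1/K$, Proposition 3.2 gives, almost surely,

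$$
\mu^\top w=\mu^\top\bar w+o(1),\qquad
\|w\|^2=\frac{e^\top R^2e}{(e^\top Re)^2}-1=\bar\theta^\top(I+t'\bar S)\bar\theta-1+o(1)=\nu+o(1). \tag{11}
$$

By (6), $C-\rho\kappa^2\mu\mu^\top$ is an average of covariance matrices. Hence

$$
\nu\ge\|\bar w\|^2+t'\rho\,(1-\kappa\mu^\top\bar w)^2\ge1/K,
$$

where the last step holds because either $\kappa\mu^\top\bar w\le\frac12$ or $\kappa\|\mu\|\|\bar w\|\ge\frac12$.

By (2) and (11), the law of $\nu^{-1/2}(g(x)-m_a)$ given $X$ is Gaussian, with mean tending to $0$ and variance tending to $1$ almost surely. This is the conditional statement of Theorem 3.3, and dominated convergence gives the unconditional one.

Finally, (2) shows that the conditional test error is $\Phi(-\mu^\top w/\|w\|)$ once $w\ne0$. Since $\mu^\top\bar w=t\rho\kappa\,\mu^\top\bar Q\mu=|m_a|$, Corollary 3.4 follows from (11). $\square$
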